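\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\Yb}{\overline{Y}_n}
\newcommand{\Sh}{\widehat{\Sigma}_n}
\newcommand{\sh}{\widehat{\sigma}_n^2}
\newcommand{\st}{\widetilde{\sigma}^2}
\newcommand{\gh}{\widehat{\gamma}_n}
\newcommand{\xh}{\widehat{\xi}_j}

\title{A short proof of the convergence rates of the direct\\ estimators for the ellipsoidal density}
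\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brazey, Godichon-Baggioni and Portier introduced a density for points lying near an ellipsoid. They proved that the direct estimators of its center, shape matrix and noise level converge almost surely at rate $\sqrt{(\log\log n)/n}$. We give a simpler proof of their theorem, in every dimension and for every noise level. The analysis of the noise estimator, which takes up nearly all of the original proof, is reduced to a trace identity and a triangle inequality. No bound on the inverse of the empirical shape matrix is needed.
\end{abstract}

\noindent\textbf{Keywords:} Ellipsoidal density; Mahalanobis distance; Scaled residuals; Almost sure rates.

\section{Introduction}

Ellipsoids give a compact description of the point clouds produced by depth sensors. They can be fitted by least squares \cite{LG}, or through a probabilistic model of the data \cite{Zhao}. Taking the second route, Brazey, Godichon-Baggioni and Portier \cite{BGP} extended the spherical model of \cite{BP} to a density with a center $\mu$, a shape matrix $\Sigma$ and a noise level $\sigma$. Their main theorem \cite[Theorem 3.1]{BGP} gives almost sure rates for three estimators: the sample mean, a multiple $\Sh$ of the sample covariance matrix, and the sample variance $\sh$ of the estimated Mahalanobis distances.

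The first two estimators are built from averages of independent variables. The difficulty lies in the third, since each estimated distance depends on the whole sample. The proof in \cite[Appendix A.2]{BGP} first obtains a rate for $\Sh^{-1}$ from an expansion of the matrix inverse with remainder, following \cite{NS}. It then splits each of the first two empirical moments of the distances into three terms, and treats the six terms separately. We know of no other proof of the theorem.

The closest related arguments come from tests of multivariate normality, which use the \emph{scaled residuals}, that is, the observations centered and whitened with their own empirical moments. It is classical that the lengths of these residuals are affine invariant and that their squares have a constant sum; see for instance \cite[Sections 1 and 2]{DEH}. In that literature the residuals are compared with the observations through the inverse square root of the sample covariance matrix, which must itself be controlled; see \cite{HW97} and \cite[Section 2]{EH}. On the other hand, it is known from work on optimal whitening that the distance between a vector and its symmetric whitening can be expressed through the square root of the covariance matrix, without its inverse \cite[Section 6.1]{KLS}.

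In this note, we combine these facts into a deterministic bound on the error of $\sh$. The second empirical moment of the estimated distances is exactly $1$, so it needs no asymptotic analysis. For the first moment, we write the observations in terms of the residuals, rather than the residuals in terms of the observations. The error on the shape matrix then multiplies vectors whose average length is at most $1$, and no inverse has to be estimated. Our contribution is this shorter argument: the theorem is due to \cite{BGP}, and the separate ingredients are classical. We use no result of \cite{BGP}. We also do without the Hartman--Wintner theorem invoked there, and quote only Doob's maximal inequality and the Borel--Cantelli lemma.

Section \ref{sec:model} recalls the density and its first moments. Section \ref{sec:estim} presents the estimators, the theorem and the deterministic bound. The proofs are gathered in the Appendix.

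\section{The ellipsoidal model}\label{sec:model}

This section fixes the notation and records what we need to know about the density. Throughout, $\norm{\cdot}$ is the Euclidean norm for vectors and the operator norm for matrices. Square roots of positive definite matrices are the symmetric positive definite ones.

Let $d\geq 1$, $\mu\in\dR^d$ and $\sigma>0$, and let $\Sigma$ be a symmetric positive definite $d\times d$ matrix. The ellipsoidal density of \cite{BGP} is
\begin{equation}\label{eq:f}
f(x)=C_d\exp\left(-\frac{1}{2\sigma^2}\Bigl(\sqrt{(x-\mu)^T\Sigma^{-1}(x-\mu)}-1\Bigr)^2\right),\qquad x\in\dR^d,
\end{equation}
where $C_d$ is a normalizing constant. As in \cite{BGP}, put
\[
J_q=\int_0^\infty t^q\,e^{-(t-1)^2/(2\sigma^2)}\,dt,\qquad
\Sigma_*=\frac{J_{d+1}}{J_{d-1}}\,\Sigma,\qquad
\st=1-\frac{J_d^2}{J_{d-1}J_{d+1}}.
\]
The next lemma interprets these constants. Its moment formulas are those of \cite[Lemma 2.1]{BGP}, written in standardized coordinates.

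\begin{lem}\label{lem:moments}
Let $X$ have density $f$, and set $Y=\Sigma_*^{-1/2}(X-\mu)$ and $\gamma=\dE\norm{Y}$. Then $\dE[e^{c\norm{Y}^2}]<\infty$ for some $c>0$, and
\[
\dE[Y]=0,\qquad d\,\dE[YY^T]=I_d,\qquad 0\leq\gamma\leq 1,\qquad \st=1-\gamma^2 .
\]
\end{lem}

We prove it in Appendix \ref{app:lemmas}.

\section{Estimation of the parameters}\label{sec:estim}

We now state the theorem, and then the inequality on which its proof rests.

\subsection{The direct estimators and their rates}

Given points $X_1,\dots,X_n$ of $\dR^d$, the center and the shape matrix are estimated by
\[
\Xb=\frac1n\sum_{j=1}^nX_j,\qquad
\Sh=\frac dn\sum_{j=1}^n(X_j-\Xb)(X_j-\Xb)^T .
\]
When $\Sh$ is invertible, the noise level is estimated by
\[
\sh=\frac1n\sum_{j=1}^n\xh^{\,2}-\Bigl(\frac1n\sum_{j=1}^n\xh\Bigr)^2,
\qquad\text{where}\quad
\xh=\sqrt{(X_j-\Xb)^T\,\Sh^{-1}\,(X_j-\Xb)} .
\]
For a sample from $f$, this is almost surely well defined for all $n\geq d+1$. Indeed, hyperplanes have probability zero, so the first $d+1$ points are almost surely affinely independent.

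\begin{thm}[Brazey, Godichon-Baggioni and Portier]\label{thm:main}
Let $(X_j)_{j\geq1}$ be independent random vectors with common density \eqref{eq:f}, and let $a_n=\sqrt{(\log\log n)/n}$. Almost surely,
\[
\norm{\Xb-\mu}=O(a_n),\qquad
\norm{\Sh-\Sigma_*}=O(a_n),\qquad
\abs{\sh-\st}=O(a_n).
\]
\end{thm}

Theorem 3.1 of \cite{BGP} is the case $d=3$. We make no smallness assumption on $\sigma$. The proof can be found in Appendix \ref{app:thm}.

\subsection{A deterministic bound for the noise estimator}

Consider the standardized points $Y_j=\Sigma_*^{-1/2}(X_j-\mu)$ and their empirical moments
\begin{equation}\label{eq:moments}
\Yb=\frac1n\sum_{j=1}^nY_j,\qquad
M_n=\frac dn\sum_{j=1}^nY_jY_j^T-d\,\Yb\Yb^{\,T},\qquad
\gamma_n=\frac1n\sum_{j=1}^n\norm{Y_j}.
\end{equation}
Since $M_n=\frac dn\sum_j(Y_j-\Yb)(Y_j-\Yb)^T$, we have
\begin{equation}\label{eq:affine}
\Xb-\mu=\Sigma_*^{1/2}\,\Yb,\qquad \Sh=\Sigma_*^{1/2}M_n\Sigma_*^{1/2}.
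\end{equation}

\begin{lem}\label{lem:key}
For any points $X_1,\dots,X_n$ such that $\Sh$ is invertible,
\begin{equation}\label{eq:key}
\abs{\sh-\st}\ \leq\ 2\,\bigl(\norm{\Yb}+\norm{M_n-I_d}+\abs{\gamma_n-\gamma}\bigr).
\end{equation}
\end{lem}

We prove it in Appendix \ref{app:lemmas}.

\begin{rem}
Inequality \eqref{eq:key} holds however close $\Sh$ is to being singular, so it can also be integrated. For a sample from $f$, independence and Lemma \ref{lem:moments} give
\[
\dE\norm{\Yb}^2=\frac1n,\qquad
\dE\abs{\gamma_n-\gamma}^2=\frac{\st}{n},\qquad
\dE\Bigl\lVert\frac dn\sum_{j=1}^nY_jY_j^T-I_d\Bigr\rVert^2\leq\frac{d^2\,\dE\norm{Y}^4}{n},
\]
where the last bound is obtained by passing to the Frobenius norm. Hence, for every $n\geq d+1$,
\[
\dE\abs{\sh-\st}\leq\frac{2}{\sqrt n}\Bigl(1+\widetilde\sigma+d\sqrt{\dE\norm{Y}^4}\Bigr)+\frac{2d}{n}.
\]
\end{rem}

\section*{Conclusion}

The error of the noise estimator is at most twice the sum of the errors on three ordinary empirical moments of the standardized sample. The three rates of \cite[Theorem 3.1]{BGP} therefore follow together from the iterated logarithm bound for real random variables. Because the inequality is deterministic, it also gives an explicit error bound at each sample size.

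\appendix

\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:moments} and \ref{lem:key}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
We have $Y=(J_{d-1}/J_{d+1})^{1/2}\,V$, where $V=\Sigma^{-1/2}(X-\mu)$ has density proportional to $e^{-(\norm{v}-1)^2/(2\sigma^2)}$. This Gaussian decay gives the exponential moment. In polar coordinates, $\dE\norm{V}^q=J_{d-1+q}/J_{d-1}$. Thus $\dE\norm{Y}^2=1$, which implies $\gamma\leq1$, and $\gamma^2=J_d^2/(J_{d-1}J_{d+1})=1-\st$. Finally, the law of $Y$ is invariant under sign changes and permutations of the coordinates. So $\dE[Y]=0$ and $\dE[YY^T]$ is a multiple of $I_d$, with trace $\dE\norm{Y}^2=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $Z_j=M_n^{-1/2}(Y_j-\Yb)$ and $\gh=\frac1n\sum_j\norm{Z_j}$. By \eqref{eq:affine}, $\norm{Z_j}=\xh$. Taking the trace in $\frac dn\sum_jZ_jZ_j^T=I_d$ gives $\frac1n\sum_j\norm{Z_j}^2=1$. Hence $\sh=1-\gh^{\,2}$ and $\gh\leq1$. By Lemma \ref{lem:moments}, it follows that
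\[
\abs{\sh-\st}=\abs{\gh^{\,2}-\gamma^2}\leq 2\abs{\gh-\gamma_n}+2\abs{\gamma_n-\gamma}.
\]
Now $Y_j=\Yb+M_n^{1/2}Z_j$, so $Y_j-Z_j=\Yb+(M_n^{1/2}-I_d)Z_j$, and the triangle inequality gives
\[
\abs{\gh-\gamma_n}\leq\frac1n\sum_{j=1}^n\norm{Y_j-Z_j}
\leq\norm{\Yb}+\norm{M_n^{1/2}-I_d}\,\gh
\leq\norm{\Yb}+\norm{M_n-I_d}.
\]
The last step uses $\gh\leq 1$ and $\abs{\sqrt\lambda-1}\leq\abs{\lambda-1}$ for each eigenvalue $\lambda$ of $M_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply the iterated logarithm bound (Lemma \ref{lem:lil} below) to the coordinates of $Y_j$, to the entries of $Y_jY_j^T$ and to $\norm{Y_j}$. These variables are at most $1+\norm{Y_j}^2$ in absolute value, so Lemma \ref{lem:moments} provides both the required integrability and their means. In view of \eqref{eq:moments}, we get
\[
\norm{\Yb}+\norm{M_n-I_d}+\abs{\gamma_n-\gamma}=O(a_n)\quad\text{a.s.}
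\]
The first two rates now follow from \eqref{eq:affine}, and the third from Lemma \ref{lem:key}.
\end{proof}

\section{Justification of the iterated logarithm bound}

The following lemma is an easy special case of the Hartman--Wintner theorem \cite{HW41}, which gives the same conclusion as soon as the variance is finite. A reader who accepts that theorem, as \cite{BGP} does, may skip this appendix. The proof is the classical argument by geometric blocks; compare \cite[Sections 14.6 and 14.7]{Williams}.

\begin{lem}\label{lem:lil}
Let $(\zeta_j)_{j\geq1}$ be independent and identically distributed real random variables with $\dE[e^{c\abs{\zeta_1}}]<\infty$ for some $c>0$. Then $\frac1n\sum_{j=1}^n\zeta_j-\dE[\zeta_1]=O(a_n)$ almost surely.
\end{lem}

\begin{proof}
We may assume that $\dE[\zeta_1]=0$. Put $T_n=\zeta_1+\dots+\zeta_n$ and $K=\dE[\zeta_1^2e^{c\abs{\zeta_1}/2}]<\infty$. Let $0<t\leq c/2$. From $e^u\leq1+u+u^2e^{\abs{u}}$ we get $\dE[e^{t\zeta_1}]\leq e^{Kt^2}$. Doob's maximal inequality for the nonnegative submartingale $(e^{tT_n})$ then gives
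\[
\dP\Bigl(\max_{n\leq N}T_n\geq (K+2)Nt\Bigr)\leq e^{-(K+2)Nt^2}\,\dE[e^{tT_N}]\leq e^{-2Nt^2}.
\]
For large $k$, take $N=2^k$ and $t=a_N$. The right-hand side equals $(k\log2)^{-2}$, which is summable. By the Borel--Cantelli lemma, almost surely, for all large $k$ and all $n$ with $N/2<n\leq N$,
\[
T_n\leq(K+2)\sqrt{N\log\log N}\leq2(K+2)\,n\,a_n .
\]
The same argument applies to $-T_n$.
\end{proof}

\end{document}
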